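# The Memory Cost of Passivity in Discrete Control Implementations: Matching Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller with finitely many states can usually enforce closed-loop passivity indices only up to an additive bias $\alpha$ per sampling step. We determine, up to constant factors, how many states this takes as $\alpha\to0$, the minimum being over all deterministic finite-state controllers. We consider a sampled $C^1$ plant without feedthrough whose linearization is stabilizable and detectable. External inputs are bounded, and sufficiently small if the plant is nonlinear. The output index is positive, and the input index lies strictly between its open-loop and optimal values for the linearized plant. Passivity then takes $\Theta(\log(1/\alpha))$ states. Incremental passivity takes $\Theta(\alpha^{-r/2})$ states, except possibly at finitely many values of the input index. Here $r$ is the least order of a *periodic linear* controller that meets the specification for the linearized plant. The main step is a converse theorem that recovers a low-order periodic linear controller from any sufficiently small finite-state controllers. It also applies to decentralized control.

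## I. Introduction

Suppose that a physical plant is to be controlled by a program with a fixed amount of memory. How much passivity must be lost, whichever program is used? And does a good program have to resemble a classical controller? We answer both questions in the limit of small loss.

Xu, Ozay and Gupta [1], [2] studied one particular program, an approximately bisimilar model of a continuous controller. Building on Oishi's analysis of sampling [3], they showed that the loop inherits degraded passivity indices, together with a bias $\alpha$ in the dissipation inequality. They contrasted two workflows. The first abstracts the plant and synthesizes a controller for the abstraction [4], [5], at a cost exponential in the plant dimension. The second designs a simple continuous controller and abstracts that instead. Their results are sufficient conditions. They leave open whether either workflow is close to optimal, and whether the exponential cost belongs to the method or to the problem.

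Known lower bounds concern other resources or objectives. Logarithmic quantizers are the coarsest ones that stabilize a single-input linear system quadratically [6], and they can be analyzed through sector bounds [7]. Fagnani and Zampieri [8] related the complexity of quantized stabilizers to their speed of convergence. Malik, Kostina and Hassibi [9] obtained asymptotically matching data-rate bounds for $H_\infty$ control of a scalar noiseless plant. Delimpaltadakis and Gleizer [10] bounded the size of an abstraction of a *given* system. Kutay, Eryilmaz and Shroff [11] bounded the loss of finite-memory controllers for discounted POMDPs, tightly in an example. We know of no earlier result that identifies the optimal number of controller states for a closed-loop dissipation inequality with a general linear plant.

We show that the answer depends on whether passivity is required about one equilibrium or about all trajectories. Under the conditions stated in the abstract, and made precise in Corollary 1, the optimal numbers of states are

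$$\Theta\big(\log(1/\alpha)\big)\qquad\text{and}\qquad\Theta\big(\alpha^{-r/2}\big),$$

respectively. The first law follows from the logarithmic ideas of [6], [7], [9], and we include it for comparison. The second is the main result. It says that the second workflow is optimal up to a constant factor, provided that the continuous design has least order and may have periodic gains. In particular, no encoding of the past achieves a fractional $r$. Examples show that periodic gains can lower $r$ by an arbitrarily large factor, and that $r$ can be proportional to the plant dimension.

The converse combines several classical ideas. An incremental gain bound passes to linearizations [12], and nonlinear control of unrestricted order does not improve the optimal $\ell_2$ gain of a linear plant [13]. Time-varying realizations can be read off Hankel blocks [14], and available storage certifies dissipativity [15]. Two steps are new here. A topological count turns the number of states of a discontinuous controller into a bound on Hankel ranks. A closing argument then makes the resulting finite-horizon controllers periodic without increasing their order.

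*Notation:* $|\cdot|$ and $|\cdot|_\infty$ are the Euclidean and maximum norms. For a signal $v$, we write $v[a:b]=(v[a],\dots,v[b])$ and $\|v\|_T^2=\sum_{k=0}^{T-1}|v[k]|^2$. The pseudoinverse of $D$ is $D^\dagger$. "Gain" means $\ell_2$ gain from the zero state. The symbols $O,\Omega,\Theta$ refer to $\alpha\to0$ with all other data fixed.

## II. Preliminaries

### A. Control Systems and Symbolic Controllers

The sampled plant is

$$
\begin{aligned}
x[k+1]&=f(x[k],w[k],u[k]),\qquad x[0]=0,\\
z[k]&=g(x[k])+D_{11}w[k]+D_{12}u[k],\\
y[k]&=h(x[k])+D_{21}w[k],
\end{aligned}\tag{1}
$$

with state $x\in\mathbb R^n$, control $u\in\mathbb R^m$, external input $w$, performance output $z$ and measurement $y$. The maps $f,g,h$ are $C^1$ and vanish at the origin. The *linearized plant* replaces them by their derivatives at the origin, written $Ax+B_1w+B_2u$, $C_1x$ and $C_2x$. The following is assumed throughout.

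**Assumption 1.** $D_{12}$ is injective and $D_{21}$ is surjective. There are matrices $L,F$ such that $A+LC_1$ and $A+B_1F$ are Schur, $B_2+LD_{12}=0$ and $C_2+D_{21}F=0$.

We allow $M\ge1$ software components. Write $u=(u^1,\dots,u^M)$ and $y=(y^1,\dots,y^M)$, where component $i$ reads $y^i$ and writes $u^i$.

**Definition 1.** A *symbolic controller* of size $(N_1,\dots,N_M)$ consists of machines

$$q^i[k+1]=\sigma^i(q^i[k],y^i[k]),\qquad u^i[k]=\omega^i(q^i[k+1]).\tag{2}$$

The state $q^i$ ranges over a set of $N_i$ elements, $q^i[0]$ is fixed, and the maps $\sigma^i,\omega^i$ are arbitrary.

The register that holds the output between samples is thus counted as memory. We use the same convention for linear controllers.

**Definition 2.** A *periodic linear controller* of order $r=(r_1,\dots,r_M)$ is

$$\xi^i[k+1]=E^i_k\xi^i[k]+G^i_ky^i[k],\qquad u^i[k]=H^i_k\xi^i[k+1],\tag{3}$$

where $\xi^i\in\mathbb R^{r_i}$ and the matrices have a common period in $k$. We denote by $\gamma_r$ the infimum of the gain from $w$ to $z$ for the linearized plant, over all exponentially stabilizing controllers of order $r$ and any period. If there is none, $\gamma_r=\infty$.

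Thus $\gamma_r$ is nonincreasing in $r$. The value $\gamma_0$ is the open-loop gain if $A$ is Schur, and is infinite otherwise.

### B. Quasi-dissipativity and Passivity Indices

Fix $R>0$, and call $w$ *admissible* if $|w[k]|\le R$ for all $k$. Let $\gamma,\alpha>0$.

**Definition 3.** The closed loop is $(\gamma,\alpha)$-*quasi-dissipative* if

$$\|z\|_T^2\le\gamma^2\|w\|_T^2+\alpha T\tag{4}$$

for all $T$ and all admissible $w$. It is *incrementally* $(\gamma,\alpha)$-quasi-dissipative if, in addition, the responses to any admissible $w,w'$ satisfy, for all $T$,

$$\|z-z'\|_T^2\le\gamma^2\|w-w'\|_T^2+\alpha T.\tag{5}$$

These are the summed forms of dissipation inequalities with bias $\alpha$ and a nonnegative storage that vanishes initially; compare [1], [16]. Inequality (5) gives the same guarantee about every set point and every reference trajectory.

Passivity indices are a special case. The loop of [1], with a plant without feedthrough, is

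$$x[k+1]=f_1(x[k],u_1[k]),\qquad y_1=h(x),\qquad u_1=w_1-u,\qquad y=w_2+y_1.\tag{6}$$

Its input is $w=(w_1,w_2)$ and its output is $y_c=(y_1,u)$. For indices $(\nu,\rho)$ with $\rho>0$ and $4\nu\rho<1$, put $z=y_c-w/(2\rho)$. Then

$$w^\top y_c-\nu|w|^2-\rho|y_c|^2=\rho\big(\gamma^2|w|^2-|z|^2\big),\qquad\gamma^2=\frac{1-4\nu\rho}{4\rho^2}.\tag{7}$$

Hence (4) and (5) express quasi-passivity and incremental quasi-passivity with indices $(\nu,\rho)$ and bias $\rho\alpha$. For fixed $\rho$, lowering $\gamma$ is the same as raising $\nu$.

Assumption 1 holds for (6) whenever the linearization $(A,B,C)$ of $(f_1,h)$ is stabilizable and detectable. Indeed, choose $A+L_0C$ and $A+BF_0$ Schur, and take $L=[L_0\ \ B]$ and $Fx=(F_0x,-Cx)$.

### C. Problem Setup

Given the plant, $\gamma$ and $R$, we seek the smallest symbolic controllers that achieve (4), or both (4) and (5), as $\alpha\to0$. They need not approximate any continuous controller, and controllers for different $\alpha$ need not be related. As in [1], all components share a clock, and performance is measured at the sampling instants. Section III gives constructions, and Section IV shows that they cannot be improved.

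## III. Passivity Degradation of Quantized Periodic Controllers

A strict margin in $\gamma$ absorbs the first-order effect of rounding. This leads to the following upper bounds.

**Theorem 1.** *Let $\gamma>\gamma_r$. There is $R_0>0$, with $R_0=\infty$ for a linear plant, such that for each $R<R_0$ and all sufficiently small $\alpha$:*

*(i) some symbolic controller with $N_i=O(\log(1/\alpha))$ for all $i$ makes the loop $(\gamma,\alpha)$-quasi-dissipative;*

*(ii) some symbolic controller with $N_i=O(\alpha^{-r_i/2})$ for all $i$ makes the loop incrementally $(\gamma,\alpha)$-quasi-dissipative.*

*In both cases the measurements are read through finite quantizers, and the closed-loop state is bounded under admissible inputs.*

*Proof:* See Appendix I.

**Remark 1.** The controller in (i) is a floating-point version of (3) with a mantissa of fixed length. The one in (ii) uses a uniform grid, as in [1]. Its bias is quadratic in the mesh, whereas the bound in [1, Theorem 2] is at best linear in the precision.

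## IV. Passivity Limits of Arbitrary Symbolic Controllers

We now turn to lower bounds, which hold for every $R>0$. The first is a covering argument in the logarithm of the amplitude, in the spirit of [6], [9].

**Theorem 2.** *Let $\gamma<\gamma_0$. There are $c,\alpha_0>0$ such that, for $\alpha<\alpha_0$, every symbolic controller that makes the loop $(\gamma,\alpha)$-quasi-dissipative has $\sum_iN_i\ge c\log(1/\alpha)$.*

*Proof:* See Appendix II.

The central result says that if periodic linear controllers of order $r$ fail, then software must pay for a full additional dimension.

**Theorem 3.** *Let $\gamma<\gamma_r$. There are $c,\alpha_0>0$ such that, for $\alpha<\alpha_0$, every symbolic controller that makes the loop incrementally $(\gamma,\alpha)$-quasi-dissipative has*

$$N_i\ge c\,\alpha^{-(r_i+1)/2}\quad\text{for at least one }i.$$

Its proof passes through finite horizons. A *$(T,r,\gamma)$-controller* is a family of causal linear maps $K^i:y^i[0:T-1]\mapsto u^i[0:T-1]$ with two properties:

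- For every $k<T$, the block of $K^i$ from $y^i[0:k]$ to $u^i[k:T-1]$ has rank at most $r_i$.
- In feedback with the linearized plant, $\|z\|_T\le\gamma\|w\|_T$ for all $w$.

**Proposition 1.** *Suppose that symbolic controllers of sizes $(N_{1,j},\dots,N_{M,j})$ make the loop incrementally $(\gamma,\alpha_j)$-quasi-dissipative, and that $N_{i,j}\,\alpha_j^{(r_i+1)/2}\to0$ as $j\to\infty$ for every $i$. Then a $(T,r,\gamma)$-controller exists for every $T$.*

*Proof:* See Appendix III.

**Proposition 2.** *If a $(T,r,\gamma)$-controller exists for every $T$, then $\gamma_r\le\gamma$.*

*Proof:* See Appendix IV.

*Proof of Theorem 3:* If no $c,\alpha_0$ exist, there is a sequence as in Proposition 1. Proposition 2 then gives $\gamma_r\le\gamma$, a contradiction. $\square$

For a single component, only finitely many thresholds occur. By a classical argument (compare [17]), averaging the Youla parameter of a stabilizing periodic controller over its time shifts gives a time-invariant controller with no larger gain. Time-invariant controllers with $n$ states approach the $H_\infty$ optimum $\gamma_*$ of the linearized plant [18]. Adding the output register puts them in the form (3) with order $n+m$. Hence

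$$\gamma_0\ge\gamma_1\ge\dots\ge\gamma_{n+m}=\gamma_*.$$

**Corollary 1.** *Let $M=1$ and $\gamma_*<\gamma<\gamma_0$. Let $R$ be arbitrary if the plant is linear, and sufficiently small otherwise.*

*(i) The least number of states that achieves $(\gamma,\alpha)$-quasi-dissipativity is $\Theta(\log(1/\alpha))$.*

*(ii) If $\gamma_r<\gamma<\gamma_{r-1}$, the least number of states that achieves incremental $(\gamma,\alpha)$-quasi-dissipativity is $\Theta(\alpha^{-r/2})$. This covers all but at most $n+m-1$ values of $\gamma$ in $(\gamma_*,\gamma_0)$.*

*Proof:* Combine Theorem 1 with Theorem 2, and with Theorem 3 at order $r-1$. $\square$

Equivalently, the least bias attainable with $b$ bits is $\exp(-\Theta(2^b))$ in case (i) and $\Theta(2^{-2b/r})$ in case (ii). For several components, Theorem 3 shows that fractions of a dimension cannot be traded among them.

**Corollary 2.** *Suppose that incremental $(\gamma,\alpha)$-quasi-dissipativity is achievable with $N_i=O(\alpha^{-\beta_i/2})$ for real numbers $\beta_i\ge0$. Then, for every $\gamma'>\gamma$, incremental $(\gamma',\alpha)$-quasi-dissipativity is achievable with $N_i=O(\alpha^{-\lfloor\beta_i\rfloor/2})$, after reducing $R$ if the plant is nonlinear.*

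*Proof:* Put $r_i=\lfloor\beta_i\rfloor$. Theorem 3 gives $\gamma_r\le\gamma<\gamma'$, so Theorem 1 applies. $\square$

**Remark 2.** The proof of Theorem 3 allows $\sigma^i$ and $\omega^i$ to depend on $k$, so free access to the current time does not help. The theorem also covers nondeterministic machines that satisfy (4) and (5) for all runs, since one may fix a choice of transitions.

**Remark 3.** The machines of [1] compute their output from the state and the current input. If only those states are counted, Theorems 1(ii) and 3 hold with the customary notion of order, that is, with $u^i[k]=H^i_k\xi^i[k]+D^i_ky^i[k]$ in (3). In Appendix III one then uses the block from $y^i[0:k-1]$ to $u^i[k:T-1]$. The last step of Appendix IV is replaced by padding the state with zeros.

## V. Examples

**A delay line.** Let $y=w$ and $z[k]=w[k-n]-u[k]$, with scalar signals. Assumption 1 holds with $L=0$ and $F=0$. Clearly $\gamma_0=1$ and $\gamma_{n+1}=0$. If $r\le n$, some nonzero input supported on $\{0,\dots,n\}$ gives $\xi[n+1]=0$. Then $u[k]=0$ for $k\ge n$, so $\gamma_r=1$. For $0<\gamma<1$, the incremental specification therefore takes $\Theta(\alpha^{-(n+1)/2})$ states. This is the largest exponent that Corollary 1 permits.

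The next two examples use the passivity loop (6) with $\rho=1/2$ and $M=1$. The plant is a minimal realization, of dimension $2l$, of the scalar system

$$y_1[k]=-a\,y_1[k-2l]+u_1[k-l].\tag{8}$$

**The exponential cost can be unavoidable.** Take $a=2$ and $\gamma=8$, so that the indices do not depend on $l$. The controller $u[k]=-2y[k-l]$ is deadbeat and gives $y_1[k]=w_1[k-l]+2w_2[k-2l]$. Its gain from $w$ to $y_c$ is at most $\sqrt{45}<7$. Thus $\gamma_*<8<\gamma_0=\infty$. We claim that every symbolic controller needs $\Omega(\alpha^{-l/576})$ states for the incremental specification.

Consider a controller (3) of order $r$ with gain less than $9$ from $w$ to $z$, and hence less than $10$ from $w$ to $y_c$. Cut $y_1,u,w_1$ into consecutive blocks $Y_t,U_t,W_t$ of length $l$. For $w_2=0$,

$$Y_{t+1}=-2Y_{t-1}+W_t-U_t,\qquad U_t=K_tY_t+O_t\,\xi[tl],\qquad Y_{-1}=Y_0=0,$$

with suitable matrices $K_t,O_t$. Testing with an input $w_2$ supported on block $t$ shows that $\|K_t\|\le10$.

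Let only $W_0,W_1$ be nonzero, and let $\Phi:(W_0,W_1)\mapsto(Y_9,Y_{10})$ be the map obtained by deleting the terms $O_t\xi[tl]$. It is a product of nine matrices of norm at most $12$, and $|\det\Phi|=2^{8l}$. Always $\xi[0]=\xi[l]=0$. The conditions $\xi[tl]=0$ for $2\le t\le9$ define a subspace of codimension at most $8r$, on which $\Phi$ equals the true closed-loop map. So at most $8r$ singular values of $\Phi$ exceed $10$, and

$$256^l\le12^{72r}\,100^l.$$

This forces $r>l/288$. Theorem 3 at order $\lfloor l/288\rfloor$ proves the claim.

**Periodic gains can be essential.** Take $a\ge8^l$. Consider the controller of order one that stores $y[k]$ whenever $2l+1$ divides $k$, outputs $-ay[k]$ at time $k+l$, and outputs zero otherwise. With $w=0$, it gives $y_1[k+2l]=0$ for those $k$, and $y_1[k+2l]=-ay_1[k]$ for all others. Since $2l+1$ and $2l$ are coprime, the loop is deadbeat. Hence $\gamma_1<\infty=\gamma_0$, and for every $\gamma>\gamma_1$ the incremental specification takes $\Theta(\alpha^{-1/2})$ states.

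A time-invariant controller (3) of order $r\le l$ has transfer function $N(\lambda)/D(\lambda)$ in the delay variable $\lambda$. Here $D(\lambda)=\det(I-\lambda E)$ and $\deg N<r$. The closed-loop poles $p_j$ satisfy

$$\prod_{j=1}^{2l+r}(1-p_j\lambda)=(1+a\lambda^{2l})D(\lambda)+\lambda^lN(\lambda).$$

The coefficient of $\lambda^{2l}$ on the right is $a$. Stability would give $a\le\binom{3l}{2l}<8^l$, which is false. Every stabilizing time-invariant design therefore has order at least $l+1$, and its grid of mesh $\sqrt\alpha$ has $\Omega(\alpha^{-(l+1)/2})$ points. That periodic gains can replace controller dynamics is well known [19]. The example shows why Definition 2 must allow them.

## VI. Conclusions

For linear plants, and locally for $C^1$ plants, we obtained matching bounds on the memory that a discrete implementation needs under Assumption 1. Passivity about one equilibrium takes logarithmically many states. Incremental passivity takes $\tfrac r2\log_2(1/\alpha)+O(1)$ bits, where $r$ is the least order of an adequate periodic linear controller.

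The results do not determine the growth rate when $\gamma$ equals a threshold $\gamma_r$, and they give no algorithm for computing the thresholds. For nonlinear plants with large inputs, only the lower bounds are proved. Randomized controllers and components without a shared clock remain open.

## Appendix I. Proof of Theorem 1

Fix a stabilizing controller (3) of order $r$, period $p$ and gain less than $\gamma$. Put $\chi=(x,\xi)$ and $v=(\chi,w)$, and write one step of the linear loop as $(\chi^+,z)=\Phi_kv$. The constants $c_1,\dots,c_4$ below do not depend on $R$ or on the quantizer parameters.

By exponential stability, for small $\delta>0$ the gain from $w$ to $(z,\sqrt{3\delta}\,\chi)$ is less than $\sqrt{\gamma^2-3\delta}$. Hence the available storage

$$V_k(\chi)=\sup_{w\in\ell_2}\sum_{j\ge k}\big(|z[j]|^2+3\delta|v[j]|^2-\gamma^2|w[j]|^2\big),\qquad\chi[k]=\chi,$$

is a $p$-periodic quadratic form with $3\delta|\chi|^2\le V_k(\chi)\le c_1|\chi|^2$. Let $W_k(\chi^+,z)=V_{k+1}(\chi^+)+|z|^2$. Dynamic programming gives $W_k(\Phi_kv)\le V_k(\chi)+\gamma^2|w|^2-3\delta|v|^2$. By Young's inequality, for every vector $e$,

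$$W_k(\Phi_kv+e)\le V_k(\chi)+\gamma^2|w|^2-2\delta|v|^2+c_2|e|^2.\tag{9}$$

Put $b=c_1(\gamma^2+1)/\delta$. If $V_k(\chi)\le bR^2$ and $|w|\le R$, then $|v|\le c_3R$.

**The implementation.** Given $\Lambda>0$, $\theta\in[0,1]$ and $0<\eta\le R$, choose in each dimension $d$ a finite-valued map $\pi$ with $\pi(0)=0$ and

$$|\pi(a)-a|\le\theta|a|+\eta\qquad\text{for }|a|\le\Lambda R.$$

For $\theta=0$, a uniform grid does this with $O(\eta^{-d})$ values. For fixed $\theta>0$, $O(\log(1/\eta))$ values suffice: send the ball $|a|\le\eta$ to $0$, and use a net of mesh $\theta2^j\eta$ in each shell $2^j\eta<|a|\le2^{j+1}\eta$. Component $i$ stores $k\bmod p$ and $\xi^i$, starts from zero, and computes

$$\xi^i[k+1]=\pi\big(E^i_k\xi^i[k]+G^i_k\pi(y^i[k])\big),\qquad u^i[k]=H^i_k\xi^i[k+1].$$

Assume $R\le1$ unless the plant is linear. We can fix $\Lambda$, independently of $R,\theta,\eta$, so that all arguments of $\pi$ have norm at most $\Lambda R$ when $|v|\le c_3R$. On that ball, one step of the actual loop is

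$$(\chi^+,z)=\Phi_kv+e_k(v)+\tilde e,\qquad|\tilde e|\le c_4(\theta|v|+\eta).$$

Here $e_k$ is the nonlinear remainder of the unquantized loop, and $e_k(0)=0$. The maps $e_k$ have a common Lipschitz constant $\epsilon_R$ on the ball. It tends to zero with $R$, and equals zero for a linear plant.

Choose $R_0$ and $\theta_0\in(0,1]$ so that $2c_2(\epsilon_R+c_4\theta_0)^2\le\delta$ for $R<R_0$. Define $\eta$ by $\alpha=8c_2c_4^2\eta^2$, and take $\alpha$ so small that $\eta\le R$ and $\alpha\le R^2$.

**Proof of (i).** For $\theta\le\theta_0$ and $|v|\le c_3R$, inequality (9) gives

$$V_{k+1}(\chi^+)+|z|^2\le(1-\delta/c_1)V_k(\chi)+\gamma^2|w|^2+\alpha.$$

By induction, $V_k(\chi[k])\le bR^2$ for all $k$ under admissible inputs. The inequality therefore holds at every step, and summing it gives (4). Take $\theta=\theta_0$.

**Proof of (ii).** Take $\theta=0$, so that (4) and the state bound still hold. The difference of two trajectories satisfies

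$$(\Delta\chi^+,\Delta z)=\Phi_k\Delta v+e,\qquad|e|\le\epsilon_R|\Delta v|+2c_4\eta.$$

By (9), $V_{k+1}(\Delta\chi^+)+|\Delta z|^2\le V_k(\Delta\chi)+\gamma^2|\Delta w|^2+\alpha$. Summing gives (5), and $N_i=O(\eta^{-r_i})=O(\alpha^{-r_i/2})$. $\square$

## Appendix II. Proof of Theorem 2

Write the linearized plant as $z=\mathcal P_1w+\mathcal P_2u$. By Assumption 1, $(A,B_1)$ is stabilizable and $(C_1,A)$ is detectable. So $\mathcal P_1$ has gain $\gamma_0$, whether or not $A$ is Schur. Choose $T$, $b>0$ and $\bar w$ with $\|\bar w\|_T=1$ and $\|\mathcal P_1\bar w\|_T=\gamma+3b$.

Apply $w=s\bar w$ on this horizon, where $\sqrt{\alpha T}/b\le s\le\min\{R,1\}$. By (4), $\|z\|_T\le(\gamma+b)s$. Since

$$u[k]=D_{12}^\dagger\big(z[k]-g(x[k])-D_{11}w[k]\big),\tag{10}$$

induction on $k<T$ gives $|x[k]|,|u[k]|\le c_1s$, with $c_1$ independent of the controller. Hence $z=\mathcal P_1w+\mathcal P_2u+o(s)$, uniformly over controllers. For $s$ below a fixed $s_0$, it follows that $\|\mathcal P_2u\|_T\ge bs$.

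Thus, for a fixed $c_2>0$ and every $s\in[\sqrt{\alpha T}/b,\,s_0]$, some component has an output value with norm in $[c_2s,c_1s]$. This family contains $\Omega(\log(1/\alpha))$ disjoint intervals. Component $i$ has at most $N_i$ output values, and the bound follows. $\square$

## Appendix III. Proof of Proposition 1

We begin with a count for discontinuous maps with small jumps.

**Lemma 1.** *Let $\varphi:[-a,a]^d\to\mathbb R^d$ satisfy $|\varphi(t)-t|_\infty\le a/2$. Suppose that, for some $\epsilon>0$ and $0<b\le a/4$, we have $|\varphi(t)-\varphi(t')|_\infty\le b$ whenever $|t-t'|_\infty<\epsilon$. Then $\varphi$ takes at least $(a/(4b))^d$ values.*

*Proof:* Cover the cube by finitely many open $\epsilon$-balls with centers $t_l$ in the cube, and let $\{\lambda_l\}$ be a subordinate continuous partition of unity. The map $\psi=\sum_l\lambda_l\,\varphi(t_l)$ is continuous, and $|\psi-\varphi|_\infty\le b$. If $|p|_\infty\le a/4$, then $t\mapsto p+t-\psi(t)$ maps the cube into itself. Brouwer's theorem gives $t$ with $\psi(t)=p$, so $|\varphi(t)-p|_\infty\le b$. Hence the cubes of side $2b$ centered at the values of $\varphi$ cover a cube of side $a/2$. Comparing volumes proves the lemma. $\square$

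**Rescaling.** Fix $T$. Define $s_j>0$ by $s_j^2=\sqrt{\alpha_j}\,\max_iN_{i,j}^{1/(r_i+1)}$, and put $\epsilon_j=\sqrt{\alpha_j}/s_j$. Then

$$s_j\to0,\qquad\epsilon_j\to0,\qquad N_{i,j}\,\epsilon_j^{r_i+1}\to0\quad\text{for all }i.\tag{11}$$

Divide all real-valued signals in the $j$th loop by $s_j$. The plant maps become $f_j(\cdot)=f(s_j\,\cdot)/s_j$, and likewise $g_j$ and $h_j$. On bounded sets they are Lipschitz uniformly in $j$, and they converge uniformly to the linearized maps. The scaled loop satisfies (4) and (5) with bias $\epsilon_j^2$, for inputs bounded by $R/s_j\to\infty$. Let $\kappa_j:y[0:T-1]\mapsto u[0:T-1]$ be the input-output map of the scaled controller.

**Compactness.** We claim that for every bounded set $\mathcal B$ there is $c$ such that, for large $j$ and all $y,y'\in\mathcal B$,

$$|\kappa_j(y)|\le c,\qquad|\kappa_j(y)-\kappa_j(y')|\le c\,(|y-y'|+\epsilon_j).\tag{12}$$

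Given $y$, put $u=\kappa_j(y)$ and $x[0]=0$, and define recursively

$$w[k]=D_{21}^\dagger\big(y[k]-h_j(x[k])\big),\qquad x[k+1]=f_j(x[k],w[k],u[k]).\tag{13}$$

This is the closed-loop trajectory with input $w$, and its measurement is $y$.

Suppose that $x[0:k]$, as a function of $y\in\mathcal B$, obeys bounds of the form (12). By (13), so does $w[0:k]$, which is therefore admissible for large $j$. Inequalities (4) and (5) on the horizon $k+1$ give such bounds for $z[k]$. The scaled form of (10) gives them for $u[k]$, and (13) gives them for $x[k+1]$. The claim follows by induction.

Pass to a subsequence along which $\kappa_j$ converges on a countable dense set. By (12), it converges uniformly on bounded sets to a locally Lipschitz map $\kappa$. This map is causal, and its output $u^i$ depends only on $y^i$. By Rademacher's theorem, $\kappa$ is differentiable at some point $y^\circ$. Its derivative there is a family $K=(K^1,\dots,K^M)$ of causal linear maps.

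**Bounding the gain.** Let $Z:w\mapsto z$ be the closed-loop map of $\kappa$ and the linearized plant. For each fixed $w$, induction on $k$ shows that the signals of the scaled loops converge to those of this loop. By (5), $Z$ is $\gamma$-Lipschitz.

The recursion (13), for the linearized plant and $\kappa$, gives an input $w^\circ$ whose measurement is $y^\circ$. Apply the chain rule one time step after another. It shows that $Z$ is differentiable at $w^\circ$, and that its derivative is the closed-loop map of $K$. That map therefore has norm at most $\gamma$.

**Bounding the ranks.** Suppose that the block $\mathcal H$ of $K^i$ from $y^i[0:k]$ to $u^i[k:T-1]$ has rank at least $d=r_i+1$. Choose linear maps $\Pi,\Gamma$ with $\Pi\mathcal H\Gamma=I_d$. For $t\in\mathbb R^d$, let $y_t$ be obtained from $y^\circ$ by adding $\Gamma t$ to the entries $y^i[0:k]$. Define

$$\varphi_j(t)=\Pi\,\big(\kappa_j(y_t)-\kappa(y^\circ)\big)^i[k:T-1].$$

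The measurements after time $k$ do not depend on $t$. By (2), $\varphi_j(t)$ is determined by $q^i[k+1]$, so $\varphi_j$ takes at most $N_{i,j}$ values.

On the other hand, $\varphi_j$ converges locally uniformly to a map $\varphi(t)=t+o(|t|)$. Hence there is a fixed $a>0$ such that $|\varphi_j(t)-t|_\infty\le a/2$ on $[-a,a]^d$ for large $j$. By (12), Lemma 1 applies with $\epsilon=\epsilon_j$ and $b=c'\epsilon_j$, where $c'$ does not depend on $j$. Thus $N_{i,j}\,\epsilon_j^d\ge(a/(4c'))^d$, which contradicts (11). So $K$ is a $(T,r,\gamma)$-controller. $\square$

## Appendix IV. Proof of Proposition 2

Fix $\gamma<\gamma'<\gamma''$, and let $K$ be a $(T,r,\gamma)$-controller. The letter $c$ denotes positive constants that may change from line to line but **do not depend on $T$ or $K$**. Signal norms are taken up to time $T-1$.

We construct storage functions that lie in a fixed compact set. We then repeat a segment of $K$ whose initial and final storage functions nearly agree.

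**Realization.** Let $\mathcal Z_k^i$ be the space of tails $u^i[k:T-1]$ that $K^i$ produces from inputs vanishing at all times $\ge k$. The state $\zeta^i[k]\in\mathcal Z_k^i$ is the tail produced by $y^i[0:k-1]$. Adding the response to $y^i[k]$ and splitting off the first entry defines a linear map

$$S^i_k:(\zeta^i[k],y^i[k])\mapsto(u^i[k],\zeta^i[k+1]).$$

Its range is that of the block from $y^i[0:k]$ to $u^i[k:T-1]$, and it contains $\mathcal Z_k^i$. Hence

$$\dim\mathcal Z^i_k\le\operatorname{rank}S_k^i\le r_i.$$

Under zero input, the output from the state $\zeta^i$ is the sequence $\zeta^i$ itself. Write $\chi=(x,\zeta^1,\dots,\zeta^M)$ for the closed-loop state.

**An auxiliary disturbance.** Add an input $d$ to the linearized plant, so that $x^+=Ax+B_1w+B_2u+d$. From the zero state,

$$\|z\|\le\gamma\|w\|+c\|d\|,\qquad\|x\|\le c\,(\|w\|+\|d\|).\tag{14}$$

For the first bound, let $x_d^+=(A+B_1F)x_d+d$ with $x_d[0]=0$, so that $\|x_d\|\le c\|d\|$. Since $C_2+D_{21}F=0$, the signal $x-x_d$ is the plant state of the original loop under the input $w-Fx_d$, with the same $y$ and $u$. The output of that loop is $z-(C_1+D_{11}F)x_d$, and the first bound follows. The second follows from the first and the identity

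$$x^+=(A+LC_1)x+(B_1+LD_{11})w-Lz+d.$$

By (14), there is $\epsilon>0$, independent of $T$ and $K$, such that the stage cost

$$\ell=|z|^2+\epsilon|x|^2-\gamma'^2|w|^2-\epsilon^{-1}|d|^2$$

satisfies

$$\sum_{j=k}^{T-1}\ell[j]\le-\epsilon\,(\|w\|^2+\|d\|^2)\tag{15}$$

on every trajectory that starts from zero at time $k$. Here we use that such a trajectory extends by zero back to time $0$.

Let $V_k(\chi)$ be the supremum of $\sum_{j=k}^{T-1}\ell[j]$ over trajectories starting from $\chi$ at time $k$. By (15), this is a strictly concave quadratic maximization in $(w,d)$, so $V_k$ is a finite quadratic form. Dynamic programming gives

$$V_{k+1}(\chi^+)+\ell\le V_k(\chi).\tag{16}$$

For $1\le k\le T-1$,

$$V_k(\chi)\ge\epsilon|x|^2,\qquad V_k(x,0)\le\epsilon^{-1}|x|^2.\tag{17}$$

The first inequality comes from choosing $w=d=0$. The second is (16) at time $k-1$, with zero state, $w=0$ and $d=x$.

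**Uniform bounds on the storage.** Let $1\le k\le T-1$. Let $\chi^i$ be the state obtained from $\chi$ by keeping $\zeta^i$ and setting all other entries to zero, and put $|\zeta^i|_k^2=V_k(\chi^i)$.

This is a Euclidean norm on $\mathcal Z^i_k$. Indeed, if $V_k(\chi^i)=0$, the trajectory from $\chi^i$ with $w=d=0$ has $x=0$ and $z=0$. Then $y=0$ and $u=0$, which forces $\zeta^i=0$.

We claim that

$$|\zeta^i|_k^2\le c\,V_k(\chi).\tag{18}$$

The trajectory from $\chi$ with $w=d=0$ satisfies $\|z\|^2+\epsilon\|x\|^2\le V_k(\chi)$. Since $D_{12}$ is injective, its signals $y$ and $u$ have squared norms at most $cV_k(\chi)$. Let $\hat y,\hat u$ be these signals with all components other than the $i$th set to zero. Starting from $\chi^i$, apply

$$\hat w=D_{21}^\dagger\hat y,\qquad\hat d=-B_1\hat w-B_2\hat u.$$

The resulting trajectory has $x=0$, measurement $\hat y$ and control $\hat u$. Its signals $w,d,z$ have squared norms at most $cV_k(\chi)$.

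Every trajectory from $\chi^i$ is the sum of this one and a trajectory from the zero state. Let $a$ be the norm of the input $(w,d)$ of the latter. Expanding the quadratic cost and using (14) and (15), we bound it by

$$cV_k(\chi)+ca\sqrt{V_k(\chi)}-\epsilon a^2.$$

Maximizing over $a$ proves (18).

Choose coordinates on each $\mathcal Z_k^i$ that are orthonormal for $|\cdot|_k$, and let $P_k$ be the matrix of $V_k$. Then

$$c^{-1}I\preceq P_k\preceq cI,\qquad1\le k\le T-1.\tag{19}$$

The lower bound follows from (17) and (18). The upper bound follows from (17) and the triangle inequality for $\sqrt{V_k}$.

**Gaining a contraction factor.** For $\lambda\in(0,1)$, modify the controller by multiplying its next state by $\lambda$. This does not increase the rank of $S_k^i$. Let $(x^+,\zeta^+)$ be the successor of $\chi$ in the unmodified loop with input $w$ and $d=0$. Apply (16) with $d=(\lambda^{-1}-1)x^+$, for which the successor is $\lambda^{-1}(x^+,\lambda\zeta^+)$. This gives

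$$\lambda^{-2}V_{k+1}(x^+,\lambda\zeta^+)+|z|^2+\epsilon|x|^2\le V_k(\chi)+\gamma'^2|w|^2+\epsilon^{-1}(\lambda^{-1}-1)^2|x^+|^2.$$

Since $D_{12}$ is injective, $|x^+|^2\le c(|x|^2+|w|^2+|z|^2)$. The last term is therefore at most $\mu(|x|^2+|w|^2+|z|^2)$, where $\mu\to0$ as $\lambda\to1$. Fix $\lambda$, independently of $T$ and $K$, so that $\mu<\min\{\epsilon,1\}$ and $\gamma'^2+\mu\le(1-\mu)\gamma''^2$. Each step of the modified loop with $d=0$ then satisfies

$$\lambda^{-2}V_{k+1}(\chi^+)\le V_k(\chi)+(1-\mu)\big(\gamma''^2|w|^2-|z|^2\big).\tag{20}$$

**Closing the period.** The vector $(\dim\mathcal Z^i_k)_i$ takes at most $\prod_i(r_i+1)$ values. For each value, (19) confines $P_k$ to a fixed compact set of positive definite matrices. For $T$ large enough, there are therefore times $1\le k_1<k_2\le T-1$ with the same dimension vector and

$$P_{k_1}\preceq\lambda^{-1}P_{k_2}.$$

Repeat steps $k_1,\dots,k_2-1$ of the modified controller periodically, identifying $\mathcal Z^i_{k_2}$ with $\mathcal Z^i_{k_1}$ through the chosen coordinates. Repeat $V_{k_1},\dots,V_{k_2-1}$ in the same way. Then (20) holds at every step with $\lambda^{-1}$ in place of $\lambda^{-2}$. Taking $w=0$ and using (19) shows exponential stability. Summing from the zero state shows that the gain is at most $\gamma''$.

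**Recovering the form (3).** Factor each periodic update through $\mathbb R^{r_i}$:

$$\begin{bmatrix}u^i[k]\\ \zeta^i[k+1]\end{bmatrix}=\begin{bmatrix}H_k^i\\ J^i_k\end{bmatrix}\big(\tilde E_k^i\zeta^i[k]+G_k^iy^i[k]\big).$$

Put $E_k^i=\tilde E_k^iJ_{k-1}^i$ in (3). Then $\zeta^i[k]=J^i_{k-1}\xi^i[k]$ follows the periodic controller just constructed, and $\xi[k+1]$ is a uniformly bounded linear function of $(\zeta[k],y[k])$. Stability and gain are thus preserved, so $\gamma_r\le\gamma''$. Since $\gamma''>\gamma$ was arbitrary, $\gamma_r\le\gamma$. $\square$

## References

[1] X. Xu, N. Ozay and V. Gupta, "Passivity degradation in discrete control implementations: An approximate bisimulation approach," *IEEE Conf. Decision and Control*, 2015. arXiv:1509.02366.

[2] X. Xu, N. Ozay and V. Gupta, "Passivity-based analysis of sampled and quantized control implementations," *Automatica*, 2020. arXiv:1810.11950.

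[3] Y. Oishi, "Passivity degradation under the discretization with the zero-order hold and the ideal sampler," *IEEE Conf. Decision and Control*, 2010.

[4] P. Tabuada, *Verification and Control of Hybrid Systems: A Symbolic Approach*. Springer, 2009.

[5] D. C. Tarraf, "A control-oriented notion of finite state approximation," *IEEE Trans. Automatic Control*, 2012. arXiv:1105.3788.

[6] N. Elia and S. K. Mitter, "Stabilization of linear systems with limited information," *IEEE Trans. Automatic Control*, vol. 46, 2001.

[7] M. Fu and L. Xie, "The sector bound approach to quantized feedback control," *IEEE Trans. Automatic Control*, vol. 50, 2005.

[8] F. Fagnani and S. Zampieri, "Quantized stabilization of linear systems: Complexity versus performance," *IEEE Trans. Automatic Control*, vol. 49, 2004.

[9] V. Malik, V. Kostina and B. Hassibi, "Rate-cost trade-offs in $H_\infty$ control with initial state uncertainty," arXiv:2609.21270, 2026.

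[10] G. Delimpaltadakis and G. Gleizer, "An information theory of finite abstractions and their fundamental scalability limits," arXiv:2512.03977, 2025.

[11] E. Kutay, A. Eryilmaz and N. Shroff, "Finite-memory control of POMDPs: Fundamental limits and efficient design," arXiv:2611.03414, 2026.

[12] J. C. Willems, *The Analysis of Feedback Systems*. MIT Press, 1971.

[13] P. P. Khargonekar and K. Poolla, "Uniformly optimal control of linear time-invariant plants: Nonlinear time-varying controllers," *Systems & Control Letters*, vol. 6, 1986.

[14] P. Dewilde and A.-J. van der Veen, *Time-Varying Systems and Computations*. Kluwer, 1998.

[15] J. C. Willems, "Dissipative dynamical systems, Part I: General theory," *Arch. Rational Mech. Anal.*, vol. 45, 1972.

[16] I. G. Polushin and H. J. Marquez, "Boundedness properties of nonlinear quasi-dissipative systems," *IEEE Trans. Automatic Control*, vol. 49, 2004.

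[17] P. P. Khargonekar, K. Poolla and A. Tannenbaum, "Robust control of linear time-invariant plants using periodic compensation," *IEEE Trans. Automatic Control*, vol. 30, 1985.

[18] P. Gahinet and P. Apkarian, "A linear matrix inequality approach to $H_\infty$ control," *Int. J. Robust and Nonlinear Control*, vol. 4, 1994.

[19] D. Aeyels and J. L. Willems, "Pole assignment for linear time-invariant systems by periodic memoryless output feedback," *Automatica*, vol. 28, 1992.
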